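# Fixed Discounting Can Be No Better Than Chance: Limits of the Optimizing MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitis (2019) showed that rational sequential preferences call for a state-action dependent discount factor, and that a fixed-discount "optimizing MDP" nevertheless recovers their optimal policy. We show that this guarantee cannot be extended even to a positive correlation on the remaining policies. For any two distinct discount factors, there are rational preferences using only those two on which every fixed-discount MDP orders a random pair of policies correctly with probability $1/2+o(1)$. This persists if the MDP is given $o(H)$ states of deterministic memory, where $H$ is the horizon. The bound is tight, since $H$ states always give an exact representation. We then allow unlimited, randomized memory and determine, for every finite task, whether bounded values can eliminate preference reversals. When they cannot, the least achievable reversal decays as a power of the range of values, and we find the exact exponent.

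## 1 Introduction

Reinforcement learning (RL) usually encodes a goal as a Markov decision process (MDP) with a constant discount factor $\gamma$. The axioms of Pitis (2019) justify only a variable factor $\Gamma(s,a)$, which may exceed 1 if there is discounting in the long run. Pitis's Theorem 6 offers some reassurance: for every $\gamma$, a suitable reward makes the right policy optimal and gives it the right value. Suboptimal policies can be misordered, however, as one pair of paths is in that paper's Cliff Example. Since agents are trained and compared while suboptimal, it matters whether such reversals are isolated. Could a better reward, or a little memory, put most policies in the right order?

We answer with lower bounds and matching constructions. Section 2 gives an example and Section 3 reviews earlier work. In Section 4 we prove that doing better than chance can require, up to a constant factor, as much memory as exact representation (Theorem 1). We also give tasks with $N$ states on which it requires $\Theta(\sqrt N)$ memory states (Theorem 2). We then remove the limit on memory and find the obstruction that remains (Theorem 3), which identifies when a discount above 1 is indispensable. Section 5 discusses implications and scope.

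## 2 Motivation

An agent is placed at random at the entrance of one of $K$ long corridors (the "Corridor Example"). At each step it chooses between two ways of moving forward, with discount factors 0.9 and 0.99 and no reward. At the far end it chooses a reward of $+1$ or $-1$. The utility of a policy is the average, over corridors, of its final reward times its accumulated discount.

The best policy is obvious. But consider two policies drawn at random. Their $2K$ accumulated discounts are spread over many orders of magnitude, so the largest usually outweighs all the others together. The comparison is then decided by the final choice in that one corridor. A fixed-discount MDP has to decide in advance how much each final choice counts, and every corridor is equally likely to be decisive. It should therefore do little better than guess.

Memory might seem to be an easy remedy, because the MDP needs only a hint about which corridor matters. We will show that even a hint is expensive.

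## 3 Related work

Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) sharpen the axiomatic case for variable discounting, which White (2017) proposed on practical grounds. Abel et al. (2021) and Skalse and Abate (2023) exhibit objectives that Markov rewards cannot express, and Abel et al. (2022) repair such examples by enlarging the state. Boker and Hefetz (2025) show that letter-dependent discounts strictly enlarge the class of discounted-sum automata. Subramani et al. (2024) compare many formalisms, including reward machines (Toro Icarte et al. 2018), and leave variable discounts to future work. These separations concern exact expressibility, which one misordered pair refutes. To our knowledge, no earlier result shows that preferences satisfying the axioms can be nearly uncorrelated with every Markov reward.

There are also positive reductions. The Hoffman-Veinott transformation turns a process with long run discounting into a fixed-discount MDP (Veinott 1969; Feinberg and Huang 2019), but it changes the transition probabilities. Like the optimizing MDP, our models leave the environment alone. Folding the accumulated discount into the reward, or carrying it in the state, is suggested by Bowling et al. (2023) and Pitis (2023). Our upper bounds use this idea, and our lower bounds show that little can be saved on it.

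We borrow several tools: degree-one Fourier coefficients of threshold functions (O'Donnell 2014), rectangle arguments (Kushilevitz and Nisan 1997), and the exponential martingale of ruin theory (Asmussen and Albrecher 2010). Theorem 2 uses a version of the coin problem bound of Braverman, Garg and Zamir (2021).

## 4 Theory

### 4.1 Preliminaries

A *task* is a finite sequential decision process $(S,A,T,T_0)$ with rewards $\mathscr R(s,a)$ and discounts $\Gamma(s,a)>0$. We write $\pi$ for a deterministic stationary policy and $\Pi$ for an arbitrary history-dependent one. We require long run discounting: each matrix $\Gamma(s,\pi(s))T(s'\mid s,\pi(s))$ has spectral radius below 1. The utility of the *prospect* $(s,\Pi)$ is

$$U(s,\Pi)=\mathbb E\sum_{t\ge0}W_t\,\mathscr R(s_t,a_t),\qquad W_t=\prod_{i<t}\Gamma(s_i,a_i).\tag{1}$$

Lotteries over prospects are valued by expectation. We recall a classical fact (Veinott 1969).

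**Lemma 1 (Policy improvement).** *Give each state-action pair a number $g(s,a)$ and a nonnegative row vector $M(s,a)$. Suppose every matrix $M^\pi$ has spectral radius below 1. Then, for some $\pi$, the vector $f=(I-M^\pi)^{-1}g^\pi$ satisfies $f(s)=\max_a[g(s,a)+M(s,a)f]$ for all $s$.*

*Proof.* Choose $\pi$ to maximize the sum of the entries of $f$. If some action gave more than $f(s)$, switching to it would yield $\pi'$ for which $f'-f=(I-M^{\pi'})^{-1}(g^{\pi'}+M^{\pi'}f-f)$ is nonnegative and nonzero. ∎

With $M=\Gamma T$ and $g=1$ we get $f\ge1$ and $M(s,a)f\le(1-1/\max f)f(s)$. So $\mathbb EW_t$ decays geometrically, uniformly over policies. Every task therefore satisfies Pitis's seven axioms. The first five follow from the expected utility form (1), dynamic consistency from $\Gamma>0$, and horizon continuity from this decay.

With $g=\pm\mathscr R$, telescoping gives policies $\pi^+$ and $\pi^-$ that are best and worst from every state. Writing $U^*(s)=U(s,\pi^+)$, it also gives

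$$U(s,\Pi)=U^*(s)-\mathbb E\sum_{t\ge0}W_tD(s_t,a_t),\qquad D(s,a)=U^*(s)-U(s,a\pi^+)\ge0.\tag{2}$$

An *$m$-state model* has an internal state $z_t\in\{1,\dots,m\}$, where $z_0$ is a function of $s_0$ and $z_{t+1}$ is a function of $(z_t,s_t,a_t,s_{t+1})$. It has any real rewards $R$ and any fixed $\gamma\in[0,1)$, and its value is

$$V(s,\Pi)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,z_t,a_t).$$

This is a reward machine, or equivalently an MDP on an enlarged state space. The optimizing MDP is a 1-state model.

Draw $\pi,\pi'$ independently and uniformly from the deterministic stationary policies. Let $\Delta U=U(T_0,\pi)-U(T_0,\pi')$, and define $\Delta V$ likewise. Kendall's rank correlation is

$$\tau=\mathbb E[\operatorname{sgn}\Delta U\cdot\operatorname{sgn}\Delta V].$$

The model orders the pair correctly with probability $(1+\tau)/2$, counting ties as half correct. We call a task *$(m,\delta)$-opaque* if $\Pr(\Delta U=0)\le\delta$ and yet $|\tau|\le\delta$ for every model with at most $m$ states.

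Fix $0<\gamma_0<\gamma_1<1$ and put $\lambda=\gamma_1/\gamma_0$. A *two-rate task* is one in which $\Gamma$ takes only these values.

### 4.2 Fans of branches

A *branch* has states in layers $0,\dots,n$, with one state in the first layer and one in the last. Before the last layer, actions 0 and 1 move deterministically to the next layer, pay nothing, and have discount $\gamma_0$ or $\gamma_1$. In the last layer they pay $-1$ and $+1$ and lead to an absorbing terminal state with zero reward. A *fan* consists of $K$ copies of a branch, with $T_0$ uniform on their first states.

The *score* $X$ of an action string $x\in\{0,1\}^n$ is the number of its steps that have discount $\gamma_1$. A set $F\subseteq\{0,1\}^n$ is *$m$-recognizable* if membership in $F$ is determined by the internal state of some $m$-state model on arrival at the last layer.

The next lemma asks that high scores be hard to recognize and rarely close to one another. In it, $x$ is uniform and $X'$ is an independent copy of $X$.

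**Lemma 2 (Opaque fans).** *Let $r\ge64$ be an integer and $\eta=r^{-3}$. Suppose a branch and a level $\ell$, with $p=\Pr(X\ge\ell)>0$, satisfy*

*(a) $\Pr(F\cap\{X\ge\ell\})\le\eta\,(p+\Pr(F))$ for every $m$-recognizable $F$;*

*(b) $\mathbb E[\lambda^{X'-X};\,X'\le X,\ X\ge\ell]\le\eta p^2$.*

*Then the fan with $K=\lceil r/(2p)\rceil$ branches is $(m,2/\sqrt r)$-opaque.*

*Proof.* Put $k=2K$, so that $r\le kp\le2r$. Applying (a) to the set of all strings gives $p\le2\eta$, so $k>4r$.

Fix a model, and condition on the actions of $\pi$ and $\pi'$ in the terminal state. Between them the two policies make $k$ runs through branches. Run $j$ has action string $x_j$, score $X_j$, and internal state $z_j$ at the last layer. Let $\sigma_j$ be its final reward, negated if the run belongs to $\pi'$. All the $x_j$ and $\sigma_j$ are independent and uniform. The model's return from the last layer onward depends only on $(j,z_j,\sigma_j)$, and every function of a sign is affine. Hence, with $\mathbf x=(x_1,\dots,x_k)$,

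$$\Delta U=\frac{\gamma_0^n}{K}\sum_j\lambda^{X_j}\sigma_j,\qquad \Delta V=w_0(\mathbf x)+\sum_jw_j(z_j)\sigma_j\tag{3}$$

for some real functions $w_0,\dots,w_k$.

Give each pair $(j,z)$ the mass $\Pr(z_j=z)$, so that the total mass is $k$. List the pairs in decreasing order of $|w_j(z)|$ and take the shortest initial segment of mass at least $3r$. Its mass is at most $4r$. Call run $j$ *flagged* if $(j,z_j)$ lies in this segment. This event has the form $x_j\in F_j$ for an $m$-recognizable $F_j$.

Let $J$ be the first index of maximal score. We exclude four events, all determined by $\mathbf x$.

1. $X_J<\ell$. This has probability $(1-p)^k\le e^{-r}\le1/r$.
2. $X_J\ge\ell$ and $\sum_{i\ne J}\lambda^{X_i-X_J}\ge1$. By Markov's inequality and (b), summed over ordered pairs of runs, this has probability at most $k^2\eta p^2\le4/r$.
3. $X_J\ge\ell$ and run $J$ is flagged. By (a), this has probability at most $\sum_j\eta(p+\Pr(F_j))\le6r\eta\le1/r$.
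4. Fewer than $r$ runs are flagged. Their number has mean at least $3r$ and variance at most $4r$, so this has probability at most $1/r$.

Fix $\mathbf x$ outside these events. Then $\operatorname{sgn}\Delta U=\sigma_J$, and at least $r$ indices $i$ have $|w_i(z_i)|\ge|w_J(z_J)|$.

Let $g=\operatorname{sgn}\Delta V$ and $\hat g_i=\mathbb E[\sigma_ig\mid\mathbf x]$. We claim that $|\hat g_i|\ge|\hat g_J|$ for each of these indices. Changing signs, we may assume that all the weights are nonnegative, so all $\hat g_i\ge0$. Replacing $(\sigma_i,\sigma_J)=(-1,1)$ by $(1,-1)$ cannot decrease $g$. Thus $\hat g_i-\hat g_J=\mathbb E[(\sigma_i-\sigma_J)g\mid\mathbf x]\ge0$, as claimed.

Bessel's inequality gives $\sum_i\hat g_i^2\le1$, so $|\hat g_J|\le r^{-1/2}$. Averaging, $|\tau|\le r^{-1/2}+7/r\le2/\sqrt r$. Ties in $U$ occur only in the first two events, whose probability is at most $5/r$. ∎

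### 4.3 Memory linear in the horizon

A task has *horizon at most $H$* if it always reaches the terminal state within $H$ steps.

**Theorem 1 (Chance versus exactness).** *Fix $0<\gamma_0<\gamma_1<1$ and $\delta>0$.*

*(i) Every two-rate task of horizon at most $H$ has an $H$-state model with $V=U$.*

*(ii) There is $c>0$ such that, for all large $H$, some two-rate task of horizon at most $H$ is $(cH,\delta)$-opaque. It has two actions, deterministic transitions and rewards in $\{0,\pm1\}$.*

*Proof.* For (i), let $z$ count the steps so far with discount $\gamma_1$, up to $H-1$. Take $\gamma=\gamma_0$ and $R=\lambda^z\mathscr R$.

For (ii), fix an integer $r\ge\max(64,4/\delta^2)$ and let $\eta=r^{-3}$. Put $\epsilon=2^{-b}$ and $q=1-\epsilon$, where the integer $b$ is large enough that

$$\lambda q>1\qquad\text{and}\qquad\frac{2\epsilon}{1-(\lambda q)^{-1}}\le\eta.$$

*The branch.* There are two consecutive stages, each made of $\ell=\lfloor(H-1)/(2b)\rfloor$ blocks of $b$ steps. Within a stage, each block that precedes the first all-zero block ends with discount $\gamma_1$. If there is no all-zero block, every block does. All other discounts are $\gamma_0$.

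To implement this, the state records the time, whether the stage has had an all-zero block, and whether the current block contains a 1. All paths merge into a single state at the end of each stage.

Thus $X=Y_1+Y_2$, where the stage scores are independent, lie in $\{0,\dots,\ell\}$, and satisfy $\Pr(Y_1\ge i)=\Pr(Y_2\ge i)=q^i$ for $0\le i\le\ell$. Conditioning on $Y_1$ gives

$$p=\Pr(X\ge\ell)=\Lambda q^\ell,\qquad\Lambda=1+\epsilon\ell.$$

*Condition (a).* First consider a rectangle $C\times C'$, where $C$ and $C'$ are sets of strings for the two stages with probabilities $\alpha,\alpha'>0$. For every $t>0$ we have $\Pr(q^{Y_i}\le t)\le t$. If $X\ge\ell$, then $q^{Y_1}\le t$ or $q^{Y_2}\le q^\ell/t$. Taking $t=\sqrt{\alpha q^\ell/\alpha'}$,

$$\Pr\big((C\times C')\cap\{X\ge\ell\}\big)\le t\alpha'+\alpha q^\ell/t=2\sqrt{\alpha\alpha' q^\ell}.$$

An $m$-recognizable $F$ is a disjoint union of at most $m$ rectangles, one for each internal state between the stages. By Cauchy-Schwarz,

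$$\Pr(F\cap\{X\ge\ell\})\le2\sqrt{m\Pr(F)\,p/\Lambda}\le\sqrt{m/\Lambda}\,\big(p+\Pr(F)\big).$$

So (a) holds whenever $m\le\eta^2\epsilon\ell$, and this bound is linear in $H$.

*Condition (b).* A total $u<2\ell$ arises from at most $\ell$ pairs with both stage scores below $\ell$, each of probability $\epsilon^2q^u$. It arises from at most two other pairs, each of probability $\epsilon q^u$. Hence $\Pr(X'=u)\le2\epsilon\Lambda q^u$. This also holds for $u=2\ell$ once $H$ is large enough that $2\epsilon\Lambda\ge1$. For each integer $v\ge\ell$,

$$\mathbb E[\lambda^{X'-v};X'\le v]\le2\epsilon\Lambda q^v\sum_{i\ge0}(\lambda q)^{-i}\le\eta p.$$

Multiplying by $\Pr(X=v)$ and summing gives (b). Lemma 2 completes the proof. ∎

The mechanism is that a high score can be split between the stages in about $\ell$ equally likely ways. Each internal state can serve only a few of these splits without also flagging many low scores.

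### 4.4 Small tasks

The fan in Theorem 1 has exponentially many branches. The Corridor Example needs only a bounded number. A *corridor* is a branch with one state per layer, in which action $a$ has discount $\gamma_a$. Let $\Pr_\beta$ make the actions independent, each equal to 1 with probability $\beta$.

**Lemma 3 (Coin problem).** *If $F$ is $m$-recognizable on a corridor of length $n$, then $\frac{d}{d\beta}\Pr_\beta(F)\le3(nm)^{1/3}$ for $\beta\in[1/4,3/4]$.*

The exponent $1/3$ is due to Braverman, Garg and Zamir (2021), and we claim no novelty for the lemma. The Supplement proves the form used here.

**Theorem 2 (The Corridor Example).** *Fix $0<\gamma_0<\gamma_1<1$ and $\delta>0$. There are $c,C>0$ such that, for all large $n$, some fan of at most $C$ corridors of length $n$ is $(c\sqrt n,\delta)$-opaque. On the same fan, a model with at most $C\sqrt n$ states has $V(T_0,\pi)=U(T_0,\pi)$ for all but a $\delta$ fraction of policies $\pi$.*

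*Proof.* Choose $r$ and $\eta$ as before, and $u>0$ with $e^{-u^2/2}\le\eta$. Put $\beta=\frac12+\frac{u}{2\sqrt n}$ and $\ell=n\beta$. The score is binomial, so the central limit theorem gives $p\ge p_0$ for large $n$, with $p_0>0$ depending only on $u$.

The likelihood ratio of $\Pr_\beta$ to $\Pr_{1/2}$ increases with the score. At score $\ell$ its formula gives $\exp(n\,\mathrm{KL}(\beta\,\|\,\frac12))\ge e^{u^2/2}$, by Pinsker's inequality. Integrating Lemma 3,

$$\Pr(F\cap\{X\ge\ell\})\le\eta\,\mathrm{Pr}_\beta(F)\le\eta\Big(\Pr(F)+\tfrac{3u}{2}\,(m/\sqrt n)^{1/3}\Big).$$

So (a) holds for $m\le(2p_0/(3u))^3\sqrt n$.

Each score has probability at most $n^{-1/2}$. The left side of (b) is therefore at most $p\,n^{-1/2}/(1-\lambda^{-1})$, which is below $\eta p^2$ for large $n$. Lemma 2 applies, with $K\le r/p_0$.

For the last claim, track the number of 1s minus the number of 0s as long as it stays within $\pm\sqrt{Kn/\delta}$. Take $\gamma=\gamma_0$, and multiply the final reward by $\lambda^X$ if the count was never lost. By Kolmogorov's inequality, each corridor loses the count with probability at most $\delta/K$. ∎

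### 4.5 Unlimited memory and $\Gamma>1$

We now take an arbitrary task with nonconstant utility, normalized so that $\min U=0$ and $\max U=1$, and enlarge the class of models.

For $\gamma\in(0,1]$, a *$\gamma$-model* may have countably many internal states and may update them at random. Its discount may depend on $(s,z,a)$ but must lie in $[0,\gamma]$. Expected returns must converge absolutely. Policies see the history of the environment. Write $V(s,z,\Pi)$ for the value from internal state $z$, and $V(s,\Pi)$, assumed nonconstant, for the value from the initial one.

The model's *range* and its *reversal* are, respectively,

$$\frac{\sup V(s,z,\Pi)-\inf V(s,z,\Pi)}{\sup V(s,\Pi)-\inf V(s,\Pi)}\qquad\text{and}\qquad\sup\{U(\tilde p)-U(\tilde q):V(\tilde p)\le V(\tilde q)\},$$

where $\tilde p,\tilde q$ are lotteries over prospects. Neither changes when rewards are rescaled by a positive constant. Unbounded values count as infinite range. Let $e_\gamma(B)$ be the infimum of the reversal over $\gamma$-models of range at most $B$.

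Call $s$ *live* if $U(s,\pi^+)>U(s,\pi^-)$. Since $\Gamma>0$, every state that can lead to a live state is live. A cycle of positive-probability transitions through live states is *expanding* if the product of $\Gamma/\gamma$ around it exceeds 1. For $\theta\ge1$, define matrices on the live states by

$$M_\theta^\pi(s,s')=\gamma\,\big(\Gamma(s,\pi(s))/\gamma\big)^\theta\,T(s'\mid s,\pi(s)).$$

Let $\rho(\theta)$ be their largest spectral radius over $\pi$.

**Theorem 3 (Best possible reversal).** *Fix a task and $\gamma\in(0,1]$.*

*(i) If no cycle is expanding, some $\gamma$-model of finite range has $V=U$.*

*(ii) Otherwise there is a unique $\kappa>1$ with $\rho(\kappa)=1$. For some $c,C>0$ and all large $B$,*

$$cB^{1-\kappa}\le e_\gamma(B)\le CB^{1-\kappa}(\log B)^{|S|}.$$

*The logarithm can be dropped if every live state can reach every other.*

*The models giving (i) and the upper bound have constant discount $\gamma$, deterministic updates, and the same optimal policies and optimal values as $U$.*

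*Proof.* Put $Z_t=W_t/\gamma^t$ and $G=\max\Gamma/\gamma$. Given $\xi>1$, let $\nu$ be the first time at which $s_t$ is live and $Z_t\ge\xi$.

*The model.* Set $z_0=1$ and $z_{t+1}=\min(\xi,\,z_t\Gamma(s_t,a_t)/\gamma)$. Pay $-z_tD(s_t,a_t)$, and use a separate initial internal state to add $U^*(s_0)$ to the first reward. Since $z_t>0$, comparison with (2) shows that optimal policies and values are preserved.

We always have $\gamma^tz_t\le W_t$, with equality at live states before time $\nu$. At states that are not live, $D=0$. Applying (2) from time $\nu$ onward gives

$$0\le V(s,\Pi)-U(s,\Pi)\le\mathbb E[W_\nu;\nu<\infty].\tag{4}$$

Let $e$ be the supremum of the right side over prospects. The reversal is at most $e$. By (2), all values $V(s,z,\Pi)$ lie in $[-\xi,1]$, so the range is at most $2(\xi+1)$ if $e\le\frac12$.

If no cycle is expanding, deleting cycles from a history shows that $Z_t\le\max(1,G)^{|S|}$ at live states. For larger $\xi$ we have $\nu=\infty$, which proves (i).

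*The exponent.* The sum of the entries of $(M_\theta^\pi)^t$ is a nonnegative combination of exponentials in $\theta$, so its $t$-th root is log-convex. Letting $t\to\infty$ and maximizing over $\pi$ shows that $\rho$ is convex (Kingman 1961). Long run discounting gives $\rho(1)<1$. If there is an expanding cycle then there is a simple one, which some $\pi$ follows with positive probability. Hence $\rho(\theta)\to\infty$, and $\kappa$ exists and is unique.

*Upper bound.* For $1\le\theta<\kappa$, apply Lemma 1 to $M_\theta$ with $g=1$. This gives $f\ge1$ on the live states with $M_\theta(s,a)f\le f(s)$ for every action. Extend $f$ by zero. Then

$$N_t=\gamma^tZ_t^\theta f(s_t)=W_tZ_t^{\theta-1}f(s_t)$$

is a nonnegative supermartingale under every policy. Stopping it at $\nu$ gives

$$e\le\frac{\max f}{\min f}\,\xi^{1-\theta},\tag{5}$$

where the extrema are over live states.

By convexity, $1-\rho(\theta)\ge(1-\rho(1))(\kappa-\theta)/(\kappa-1)$. Also $|\det(I-M_\theta^\pi)|\ge(1-\rho(\theta))^{|S|}$, so Cramer's rule gives $\max f=O((\kappa-\theta)^{-|S|})$. Taking $\theta=\kappa-1/\log\xi$ and $\xi=B/2-1$ proves the upper bound.

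If the live states communicate, chain the inequalities $M_\theta(s,a)f\le f(s)$ along paths between them. This bounds $\max f/\min f$ uniformly in $\theta<\kappa$, and we let $\theta\uparrow\kappa$ in (5).

*Lower bound.* Choose $\pi$ such that $M_\kappa^\pi$ has spectral radius 1. By Perron-Frobenius it fixes a nonnegative vector $f$ with maximum entry $f(s_0)=1$. Start at $s_0$ and follow $\pi$. With this $f$ and $\theta=\kappa$, the process $N_t$ is a martingale.

Before $\nu$ we have $N_t\le\xi^{\kappa-1}W_t$, whose expectation tends to zero. At $\nu$ we have $Z_\nu\le G\xi$, because the preceding state was live. Optional stopping therefore gives

$$\alpha:=\mathbb E[\gamma^\nu;\nu<\infty]\ge(G\xi)^{-\kappa}.$$

Let $p^\pm$ be the prospects that follow $\pi$ from $s_0$ until time $\nu$ and $\pi^\pm$ afterwards. Let $d>0$ be the least value of $U(s,\pi^+)-U(s,\pi^-)$ at a live state. Take any $\gamma$-model of range at most $B$, scaled so that $\sup V(s,\Pi)-\inf V(s,\Pi)=1$. The two prospects agree until $\nu$, so

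$$U(p^+)-U(p^-)\ge d\xi\alpha,\qquad V(p^+)-V(p^-)\le B\alpha.\tag{6}$$

Choose prospects $q^\pm$ with $V(q^+)-V(q^-)\ge\frac12$. Set $\xi=4B/d$ and $\omega=2B\alpha$, and let

$$\tilde p=\frac{p^++\omega q^-}{1+\omega},\qquad\tilde q=\frac{p^-+\omega q^+}{1+\omega}.$$

By (6), $V(\tilde p)\le V(\tilde q)$, while $U(\tilde p)-U(\tilde q)\ge\omega/(1+\omega)$. Since $\omega\ge2B(4GB/d)^{-\kappa}$, the lower bound follows. ∎

The case $\gamma=1$ settles when Pitis's allowance of $\Gamma>1$ matters. Preferences can be rewritten with discounts in $[0,1]$ and bounded values, using any amount of memory, if and only if no cycle of live states has discount product above 1.

For $\gamma=1$, inequality (6) also holds when $V$ is the expectation of a trajectory utility with values in an interval of length $B$. The lower bound thus applies to the bounded trajectory utilities of Meyer (1976) and Epstein (1983). The Supplement computes $\kappa$ for the stochastic Cliff Example.

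## 5 Discussion

### 5.1 Inverse and preference-based RL

Suppose a teacher holds one of our opaque preferences and labels random pairs of policies without noise. With unlimited data and computation, a learner that fits a Markov reward and a constant discount will still predict the labels at essentially chance level. Poor fit of this kind is therefore not proof of an irrational teacher.

Changing the shape of the discount schedule does not help. Lemma 2 uses only the form (3), which is shared by hyperbolic discounting and by weighted sums of any number of MDPs on the same enlarged state space.

### 5.2 Scope

Theorems 1 and 2 are ordinal statements about typical policies. The utility gaps involved are small compared with the gap between the best and worst policies. Theorem 3, in contrast, measures reversals on that full scale.

The first two theorems also require deterministic memory, as in reward machines and in Pitis's construction of internal states. A hidden bit that survives each step with probability $\Gamma/\gamma_1$, and switches rewards off when it dies, reproduces a two-rate utility in expectation. This is the familiar reading of discounting as termination. Theorem 3 allows such randomness.

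## 6 Conclusion

The optimizing MDP gets the best policy right, but no choice of reward can guarantee a nontrivial correlation on the others without memory proportional to the horizon. With expanding cycles, no amount of memory makes a bounded model exact. It remains open whether the linear memory bound holds for tasks of size polynomial in the horizon, where we have proved only a square root bound.

## Supplement

### Proof of Lemma 3

Fix $\beta$ and a parameter $\mu>0$. Let $\mathcal F_t$ consist of the sets of length-$t$ strings that are determined by the internal state at time $t$. For such a set $F$, put $p=\Pr_\beta(F)$, $d=\frac{d}{d\beta}\Pr_\beta(F)$, and

$$\psi_F(y)=d-\mu p(1-p)-py,\qquad y\in\mathbb R.$$

Let $\phi_t$ be the maximum of $\psi_F$ over $F\in\mathcal F_0\cup\dots\cup\mathcal F_t$. In particular, $\phi_0(y)=\max(0,-y)$. We bound the area that each step can add under $\phi_t$.

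For $F\in\mathcal F_{t+1}$, the sections $F_a=\{x:xa\in F\}$ lie in $\mathcal F_t$. With $h=p_1-p_0$,

$$p=\beta p_1+(1-\beta)p_0,\qquad d=\beta d_1+(1-\beta)d_0+h.$$

Setting $g=h-\mu\beta(1-\beta)h^2$, we obtain

$$\psi_F=\beta\psi_{F_1}+(1-\beta)\psi_{F_0}+g\le\phi_t+g-\tfrac14|\psi_{F_1}-\psi_{F_0}|.$$

If $g\le0$, then $\psi_F\le\phi_t$. Otherwise $0<g\le h$. Since $\psi_{F_1}-\psi_{F_0}$ is affine with slope $-h$,

$$\int(\psi_F-\phi_t)^+\,dy\le\frac{4g^2}{h}\le4g\le\frac1{\mu\beta(1-\beta)}\le\frac6\mu.$$

The points $(p,d)$ of sets in $\mathcal F_{t+1}$ are the subset sums of at most $m$ planar vectors, so their convex hull has at most $2m$ vertices. For each $y$, the expression for $\psi_F(y)$ is convex in $(p,d)$ and is maximized at a vertex. Thus $\int(\phi_{t+1}-\phi_t)\le12m/\mu$, and $\int(\phi_n-\phi_0)\le12nm/\mu$.

Finally, take $F\in\mathcal F_n$ with $d>0$ and choose $\mu=2d$. Then $\psi_F(y)-\phi_0(y)\ge d/2-|y|$, so $d^2/4\le6nm/d$. Hence $d\le(24nm)^{1/3}\le3(nm)^{1/3}$. ∎

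### The stochastic Cliff Example

In the variant from the Supplement of Pitis (2019), trying to stay on the high path has discount 1.2 and succeeds with probability $\frac12$. Staying on the middle path has discount 0.875. These are the two live states, and the agent cannot climb, so each $M_\theta^\pi$ is triangular. For $0.875\le\gamma\le1$, only the diagonal entry $\frac\gamma2(1.2/\gamma)^\theta$ can reach 1. Therefore

$$\kappa=\frac{\log(2/\gamma)}{\log(1.2/\gamma)}.$$

No model of finite range represents this three-state example exactly. Up to logarithms, the least reversal is $B^{-(\kappa-1)}$, where $\kappa-1\approx1.78$ for $\gamma=0.9$ and $\kappa-1\approx2.80$ when all discounts up to 1 are allowed.
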